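\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}

\title{\textsc{Entropy-Free Gaussian and Bootstrap Approximations and the Geometry of the Norm}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask for which norms the law of the norm of a sum of i.i.d.\ random vectors has an entropy-free Gaussian approximation. By this we mean a Berry--Esseen bound that involves only the third moment of the envelope and the variance of the norm of the Gaussian limit. \citet{giessing23a} stated such a bound, with rate $n^{-1/6}$, for all norms. We prove that a Banach space satisfies his bound under some equivalent norm if and only if it is isomorphic to a Hilbert space. In every other space the rate is at best $n^{-1/8}$. For Lebesgue spaces and Schatten classes of exponent $q$ we find the exact rate. It is $n^{-1/6}$ for $q=2$, $n^{1/q-1/2}$ for $2<q\le 8/3$, and $n^{-1/(3q)}$ for $8/3\le q<\infty$, and there is no rate for other $q$. In particular, $n^{-1/8}$ is attained at $q=8/3$. The Gaussian process bootstrap estimates each value of the distribution function at the same rates, and is minimax optimal for $q=2$ and $8/3\le q<\infty$. The upper bounds need no non-degeneracy of the covariance and no bound on a density.
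\end{abstract}

\section{Introduction}

\subsection{Approximating the distribution of a norm without entropy conditions}

This paper concerns Berry--Esseen bounds that are uniform in the dimension and in the covariance structure of the data. Let $B$ be a real Banach space and let $X,X_1,\dots,X_n$ be i.i.d.\ centered random vectors in $B$ with $0<\E\|X\|^3<\infty$. Throughout, $X$ takes values in a finite-dimensional subspace of $B$, on which no constant may depend. Let $S_n=n^{-1/2}\sum_{i=1}^nX_i$, let $Z$ be centered Gaussian with the covariance of $X$, and put
\[
\varrho_n(X):=\sup_{s\ge0}\big|\PP\{\|S_n\|\le s\}-\PP\{\|Z\|\le s\}\big|.
\]
The statistic $\|S_n\|$ is the supremum of the empirical process indexed by the unit ball of $B^*$, so choosing a norm amounts to choosing a function class. We use three parameters,
\[
\beta:=(\E\|X\|^3)^{1/3},\qquad \sigma^2:=\sup_{\|f\|_{B^*}\le1}\E f(X)^2,\qquad v^2:=\Var(\|Z\|).
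\]
They are the size of the envelope, the \emph{largest} marginal variance, and the strong variance. By the Gaussian Poincar\'e inequality, $v\le\sigma\le\beta$.

The bounds of \citet{cck14} for suprema of empirical processes involve the metric entropy of the class. \citet[Proposition 1]{giessing23a} proposed the entropy-free inequality
\begin{equation}\label{eq:G}
\varrho_n(X)\le C\left\{\frac{\beta}{n^{1/6}v}+\frac{\E[\|X\|^3\mathbf 1\{\|X\|>M\}]}{\beta^3}+\frac{\E\|Z\|+M}{\sqrt n\,v}\right\}\quad\text{for all }n,\ M\ge0,\ X.
\end{equation}
It is stated there for the maximum norm and then for general function classes, hence for all norms. In this generality it is false; Appendix~\ref{app:toy} gives a short counterexample. But \eqref{eq:G} makes sense for each norm separately, and a statistician usually fixes the norm before seeing the data. This leads to two questions.
\begin{itemize}
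\item \emph{Which norms satisfy \eqref{eq:G}}, with a constant that may depend on the norm?
\item \emph{What is the correct entropy-free rate for a given norm?} That is, what is the order of
\[
\kappa_n(B):=\sup_X\ \frac v\beta\,\varrho_n(X),
\]
the smallest number such that $\varrho_n(X)\le\kappa_n(B)\,\beta/v$ for all $X$?
\end{itemize}

\subsection{Contributions and overview}

Inequality \eqref{eq:G} turns out to characterize Hilbert space: it holds for some equivalent norm on $B$ if and only if $B$ is isomorphic to a Hilbert space (Theorem~\ref{thm:char}). Moreover, there is a gap. An infinite-dimensional Hilbert space has $\kappa_n\asymp n^{-1/6}$, and every space that is not isomorphic to a Hilbert space has $\kappa_n\ge c_Bn^{-1/8}$.

For $\ell_q$, $L_q$ and the Schatten class $\mathcal S_q$ we show that $\kappa_n\asymp n^{-\theta(q)}$ (Theorem~\ref{thm:Lq}), where
\begin{equation}\label{eq:theta}
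\theta(q)=\begin{cases}
0,&1\le q<2\ \text{ or }\ q=\infty,\\
1/6,&q=2,\\
1/2-1/q,&2<q\le8/3,\\
1/(3q),&8/3\le q<\infty.
\end{cases}
\end{equation}
The exponent tends to zero as $q\to2$ from either side, although $\theta(2)=1/6$. Since $\theta(8/3)=1/8$, the gap cannot be widened.

Section~\ref{sec:basic} contains the three results behind these statements: a Lindeberg inequality in which the smoothing width varies along the boundary of the ball, a matching anti-concentration inequality, and a set of lower bounds. Section~\ref{sec:main} deduces the main theorems and their bootstrap version. Section~\ref{sec:appl} gives two applications. All proofs are in Appendices~\ref{app:aux}--\ref{app:proofsaux}.

\section{Dimension-free results for sums of i.i.d.\ random vectors in a normed space}\label{sec:basic}

\subsection{Three basic results}

In upper bounds, $C$ denotes a constant that depends only on the parameters $p,q,L$ introduced below. In lower bounds, $c>0$ is absolute unless it carries a subscript. The variables $g,g_0,g_1,\dots$ and $\xi_1,\xi_2,\dots$ are standard normal, and $\chi_0,\chi_1,\dots$ are random signs. All are independent of each other and of the data. We write $S_n^*=n^{-1/2}\sum_{i=1}^n\xi_iX_i$, and $\PP^*$ for probability conditional on $X_1,\dots,X_n$.

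\begin{definition}[Smooth function]\label{def:smooth}
Let $2<p\le3$ and $L\ge1$. A function $\phi:B\to\R$ is $(p,L)$-smooth if for each $x$ there are a linear form $\ell_x$ and a quadratic form $Q_x$ such that, for all $y$,
\[
|Q_x(y)|\le L\|y\|^2,\qquad|\phi(x+y)-\phi(x)-\ell_x(y)-Q_x(y)|\le L\big(\|y\|^2\wedge\|y\|^p\big).
\]
We then set
\[
N(x):=\big(\E|\ell_x(X)|^3\big)^{1/3},\qquad\eps_n:=n^{-1/6}\vee n^{-(p-2)/4}.
\]
\end{definition}

Thus $N(x)$ is the size of the gradient of $\phi$ at $x$ in the directions that the data actually take. The first result bounds the approximation error at level $s$ by the Gaussian mass near $\{\phi=s\}$, where ``near'' depends on $N$.

\begin{proposition}[Lindeberg inequality with variable width]\label{prop:lindeberg}
Let $\phi$ be $(p,L)$-smooth. Suppose that $\beta=1$ and $\E\|Z\|^3\le L$. For $s\in\R$ put
\[
\omega_n(s):=\E\left[\left(1+\frac{|\phi(Z)-s|}{\eps_n^2+\eps_nN(Z)}\right)^{-3/2}\right].
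\]
Then, for all $n\ge1$,
\[
\big|\PP\{\phi(S_n)\le s\}-\PP\{\phi(Z)\le s\}\big|+\E\big|\PP^*\{\phi(S_n^*)\le s\}-\PP\{\phi(Z)\le s\}\big|\le C\omega_n(s).
\]
\end{proposition}

To bound $\omega_n(s)$ we need convexity as well as smoothness.

\begin{assumption}[On the norm]\label{ass:norm}
There are $2<p\le3$, $2\le q<\infty$ and $L\ge1$ such that:
\begin{itemize}
\item[(i)] $\|x+y\|^q+\|x-y\|^q\ge2\|x\|^q+\|y\|^q/L$ for all $x,y\in B$.
\item[(ii)] For each $\|x\|\le1$ there are a linear form $a_x$ and a quadratic form $b_x$ with
\[
\big|\|x+y\|^q-\|x\|^q-a_x(y)-b_x(y)\big|\le L\|y\|^p\qquad\text{for all }\|y\|\le1.
\]
\item[(iii)] Either $q>2$, or $B$ is a Hilbert space and $(p,q)=(3,2)$.
\end{itemize}
\end{assumption}

Hilbert spaces satisfy the assumption with $L=1$. For $2<q<\infty$, the spaces $\ell_q$, $L_q$ and $\mathcal S_q$ satisfy it with $p=q\wedge3$ (Lemma~\ref{lem:examples}). Put $\phi_q(x):=(1+\|x\|^q)^{1/q}$. Under Assumption~\ref{ass:norm} we work with
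\begin{equation}\label{eq:phi}
\phi=\phi_q\quad\text{if }q>2,\qquad\qquad\phi=\|\cdot\|^2\quad\text{if }q=2.
\end{equation}
This is a strictly increasing function of the norm, and it is $(p,C)$-smooth (Lemma~\ref{lem:phi}).

\begin{proposition}[Anti-concentration with variable width]\label{prop:strip}
Suppose that Assumption~\ref{ass:norm} holds and $\beta=1$, and let $\phi$ be as in \eqref{eq:phi}. Then, for all $\eps>0$,
\[
\sup_{s\in\R}\PP\big\{|\phi(Z)-s|\le\eps^2+\eps N(Z)\big\}\le C\,\frac{\eps^{2/q}}{\sigma}.
\]
\end{proposition}

\begin{remark}[Why the width has to vary]
In $\ell_q$ a strip of constant width $\eps^2$ can already have mass of order $\eps^{2/q}$ (Appendix~\ref{app:toy}). The proposition says that adding $\eps N(Z)$ to the width costs only a constant factor. The reason is that the gradient is small wherever the law of $\phi(Z)$ is concentrated. Bounding $N$ by a constant would give only $\eps^{1/q}$, which is half the correct exponent.
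\end{remark}

The third result gives lower bounds. Recall that $B$ has \emph{type 2}, respectively \emph{cotype $q$}, if there is a constant $K$ such that for all finite families $(x_j)$ in $B$,
\[
\E\Big\|\sum_j\chi_jx_j\Big\|^2\le K^2\sum_j\|x_j\|^2,\qquad\text{respectively}\qquad\Big(\sum_j\|x_j\|^q\Big)^{2/q}\le K^2\,\E\Big\|\sum_j\chi_jx_j\Big\|^2.
\]
The space $\ell_q$ is \emph{finitely representable} in $B$ if $B$ contains $(1+\delta)$-isomorphic copies of $\ell_q^m$ for all $m$ and $\delta>0$.

We want examples for which the last two terms in \eqref{eq:G} are harmless. Call $X$ \emph{$n$-regular} if
\[
1/2\le\beta\le10,\qquad\E\|Z\|\le10,\qquad\E\big(\|X\|-n^{1/3}\big)_+^4\le10^4.
\]
Let $\kappa_n^\circ(B)$ be the supremum of $v\varrho_n(X)$ over $n$-regular $X$. Clearly $\kappa_n^\circ(B)\le10\kappa_n(B)$.

\begin{proposition}[Three obstructions]\label{prop:lower}
Let $n\ge2$ and $2\le q<\infty$.
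\begin{itemize}
\item[(a)] If $B$ does not have type 2, then $\kappa_n^\circ(B)\ge c$.
\item[(b)] If $B$ has cotype $q$ with constant $K$ but does not have cotype 2, then $\kappa_n^\circ(B)\ge cK^{-1}n^{1/q-1/2}$.
\item[(c)] If $\ell_q$ is finitely representable in $B$, then $\kappa_n^\circ(B)\ge cn^{-1/(3q)}$.
\end{itemize}
\end{proposition}

Obstruction (b) is strong for $q$ near 2, and obstruction (c) is strong for large $q$. They are equal at $q=8/3$.

\subsection{Relation to previous work}

\begin{itemize}
\item \emph{On the Lindeberg argument.} Lindeberg's method for smooth norms is classical; see \citet{pr89}. There the indicator of a ball is smoothed at a constant width. Measuring the distance to a level set in units of the gradient is an idea from the analysis of Gaussian polynomials \citep{kane11}. We bound the boundary mass of the hybrid sums by the comparison inequality itself, in the spirit of \citet{bolthausen84}. The additions here are a width built from finite differences, which needs no extra derivatives of $\phi$, and a weight with decay exponent $3/2$, which removes the need for truncation.

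\item \emph{On anti-concentration.} The link between uniform convexity and the law of a Gaussian norm goes back to \citet{rt86}. For $q>2$ our proof combines the inequality of \citet{anderson55} with the log-concavity of the distribution function of $\phi(Z)$. For $q=2$ we use the two leading eigendirections, whose role in Hilbert space is familiar from \citet{gnsu19}.

\item \emph{On the lower bounds.} Each of our examples is the sum of one leading coordinate and many small ones. This kind of construction is known. \citet{cckk26} use it for the maximum norm and show that a logarithm of the dimension is needed even when $\E\|Z\|$ is bounded. Gaussian scale mixtures, which we use in (c), appear in \citet[Proposition 3.1]{fk20}. For lower bounds in Hilbert space see also \citet{senatov98}. Proposition~\ref{prop:lower} extracts such examples from the type and cotype of an arbitrary space.
\end{itemize}

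\section{Optimal entropy-free approximation rates for norms}\label{sec:main}

\subsection{Gaussian approximation inequality}

Propositions~\ref{prop:lindeberg} and~\ref{prop:strip} combine to give the following bound.

\begin{theorem}[Gaussian approximation]\label{thm:upper}
Under Assumption~\ref{ass:norm}, for all $X$ and $n\ge1$,
\[
\varrho_n(X)\le C\Delta_n,\qquad\text{where}\qquad\Delta_n:=\frac\beta\sigma\,\eps_n^{2/q}=\frac\beta\sigma\,\Big(n^{-1/(3q)}\vee n^{-(p-2)/(2q)}\Big).
\]
In particular, in a Hilbert space, with $\Sigma$ the covariance operator of $X$ and $C$ an absolute constant,
\begin{equation}\label{eq:hilbert}
\varrho_n(X)\le C\,\frac{(\E\|X\|^3)^{1/3}}{n^{1/6}\,\|\Sigma\|_{op}^{1/2}}.
\end{equation}
\end{theorem}

Since $v\le\sigma$, inequality \eqref{eq:hilbert} implies \eqref{eq:G} without its last two terms. The theorem needs no lower bound on the strong variance. One direction with non-negligible variance is enough.

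\begin{remark}[Infinite-dimensional laws]
Theorem~\ref{thm:upper} extends to every centered $X$ with $\E\|X\|^3<\infty$ in a separable $B$. Approximate $X$ in $L_3$ by centered simple random vectors. Lemma~\ref{lem:phi}, applied to their differences, shows that the associated Gaussian vectors converge. The claim follows because the Kolmogorov distance is lower semicontinuous under weak convergence.
\end{remark}

\subsection{A characterization of Hilbert space}

\begin{theorem}[Characterization and gap]\label{thm:char}
For a Banach space $B$ the following are equivalent.
\begin{itemize}
\item[(i)] Some equivalent norm on $B$ satisfies \eqref{eq:G} with a finite constant.
\item[(ii)] Some equivalent norm on $B$ satisfies $\liminf_{n\to\infty}n^{1/8}\kappa_n=0$.
\item[(iii)] $B$ is isomorphic to a Hilbert space.
\end{itemize}
Moreover, $\kappa_n(B)\ge cn^{-1/6}$ for every infinite-dimensional $B$ and all $n\ge2$. Hence the rate in \eqref{eq:hilbert} is optimal.
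\end{theorem}

\begin{remark}[On the renorming]
The words ``some equivalent norm'' cannot be dropped. \citet{rt84} constructed smooth equivalent norms on Hilbert space with arbitrarily slow rates. Appendix~\ref{app:toy} contains an elementary non-smooth example.
\end{remark}

\subsection{Lebesgue spaces and Schatten classes}

\begin{theorem}[Exact rates]\label{thm:Lq}
Let $1\le q\le\infty$, and let $B$ be $\ell_q$, $L_q[0,1]$ or $\mathcal S_q$. With $\theta$ as in \eqref{eq:theta},
\[
c_q\,n^{-\theta(q)}\le\kappa_n(B)\le C_q\,n^{-\theta(q)}\qquad\text{for all }n\ge2.
\]
The lower bound holds for every equivalent norm on $B$, with a constant depending on the norm.
\end{theorem}

\begin{remark}[Type 2 is not sufficient]\label{rem:type2}
The $\ell_2$-sum of the spaces $\ell_{2+1/k}$, $k\ge1$, has type 2. So every square integrable random vector in it satisfies the central limit theorem. Yet $\inf_{n\ge2}\kappa_n>0$, as one sees by applying Proposition~\ref{prop:lower}(b) to the $k$th summand and letting $k\to\infty$.
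\end{remark}

\subsection{Gaussian process bootstrap}

Let $\widehat Z_n=n^{-1/2}\sum_{i=1}^n\xi_i(X_i-\bar X_n)$. Given the data, $\widehat Z_n$ is centered Gaussian with the sample covariance. This is the Gaussian process bootstrap of \citet{giessing23a} in its basic form, also known as the Gaussian multiplier bootstrap. Put
\[
F_n(s)=\PP\{\|S_n\|\le s\},\qquad\widehat F_n(s)=\PP^*\{\|\widehat Z_n\|\le s\},\qquad\widehat c_n(\alpha)=\inf\{s:\widehat F_n(s)\ge\alpha\}.
\]

\begin{theorem}[Bootstrap approximation]\label{thm:boot}
Under Assumption~\ref{ass:norm},
\begin{align}
\sup_s\E|\widehat F_n(s)-F_n(s)|&\le C\Delta_n,\label{eq:boot1}\\
\E\sup_s|\widehat F_n(s)-F_n(s)|+\sup_{\alpha\in(0,1)}\big|\PP\{\|S_n\|\le\widehat c_n(\alpha)\}-\alpha\big|&\le C\Delta_n^{1/2}.\label{eq:boot2}
\end{align}
Conversely, let $B$ be any space in which $\ell_q$ is finitely representable, with $2\le q<\infty$, and let $n\ge2$. Then every estimator $\widetilde F_n$ based on $X_1,\dots,X_n$ satisfies
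\begin{equation}\label{eq:minimax}
\sup_X\ \frac v\beta\,\sup_s\E|\widetilde F_n(s)-F_n(s)|\ge cn^{-1/(3q)}.
\end{equation}
\end{theorem}

Thus in Hilbert space, and in $\ell_q$, $L_q$ and $\mathcal S_q$ for $8/3\le q<\infty$, the worst-case rate in \eqref{eq:boot1} cannot be improved by another covariance estimate or by any other procedure.

\subsection{Relation to previous work}

\begin{itemize}
\item \emph{Smooth norms.} The classical theory gives the rate $n^{-1/6}$ for three times differentiable norms, with a constant that involves a bound on the density of $\|Z\|$ \citep{pr89}. Under further non-degeneracy conditions, \citet{gotze86} obtains $n^{-1/2}$. These constants depend on the covariance in a way that $\beta/v$ does not control. Theorem~\ref{thm:Lq} shows that this is unavoidable: the norm of $L_4$ is smooth, but its uniform rate is $n^{-1/12}$. We know of no earlier sharp rate in $L_q$ or $\mathcal S_q$, $2<q<\infty$, that is uniform in the covariance, and of no earlier result like Theorem~\ref{thm:char}.

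\item \emph{Euclidean balls.} \citet[Theorem 3.2]{fk20} give a dimension-free bound for centered balls. It assumes fourth moments, is of order $n^{-1/8}$ for a fixed law, and diverges as the sum of the squared eigenvalues other than the largest tends to zero. Inequality \eqref{eq:hilbert} needs three moments and one eigenvalue. Recent bounds with faster decay in $n$ involve the standardized summands, the dimension, or effective dimensions of the covariance \citep{ling26,zhilova26,nssu26}. All of these results can be better than \eqref{eq:hilbert} when the spectrum is well spread.

\item \emph{The maximum norm.} Sharp bounds with logarithms of the dimension are due to \citet{cckk26}. Proposition~\ref{prop:lower}(a) shows that the need for some measure of dimension is shared by every space without type 2.

\item \emph{Banach space theory.} The converse part of Theorem~\ref{thm:char} relies on the theorems of \citet{kwapien72} and \citet{mp76}, which are stated in Appendix~\ref{app:aux}.
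\end{itemize}

\section{Applications}\label{sec:appl}

Let $V,V_1,\dots,V_n\in\R^d$ be i.i.d.\ with mean $\mu$ and covariance $\Sigma$, and let $r(\Sigma)=\mathrm{tr}(\Sigma)/\|\Sigma\|_{op}$. The law of $V$ and the dimension $d$ may change with $n$.

\subsection{Confidence balls for high-dimensional means}

Take $X=V-\mu$ and the $\ell_q$-norm, $2\le q<\infty$. The quantile $\widehat c_n$ can be computed without knowing $\mu$. By \eqref{eq:boot2}, the ball with center $\bar V_n$ and radius $n^{-1/2}\widehat c_n(1-\alpha)$ covers $\mu$ with probability $1-\alpha+o(1)$ whenever $\beta/\sigma=o(n^{\theta(q)})$. If $q=2$ and $\beta^2=O(\mathrm{tr}(\Sigma))$, this holds as soon as $r(\Sigma)=o(n^{1/3})$. For sample means, this justifies the Euclidean confidence regions of \citet[Section 4.1]{giessing23a} under three moments.

\subsection{Inference on Schatten norms of covariance matrices}

Suppose that $\mu=0$, and take $X=VV'-\Sigma$ in $\mathcal S_q$, $2\le q<\infty$. Assume that, for some $K$ and one leading unit eigenvector $u$ of $\Sigma$,
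\[
(\E\|V\|_2^6)^{1/3}\le K\,\mathrm{tr}(\Sigma),\qquad\Var\big((u'V)^2\big)\ge\|\Sigma\|_{op}^2/K^2.
\]
Every Schatten norm of $VV'$ equals $\|V\|_2^2$, so $\beta\le2K\,\mathrm{tr}(\Sigma)$. The functional $A\mapsto u'Au$ has norm one, so $\sigma\ge\|\Sigma\|_{op}/K$. Hence Theorems~\ref{thm:upper} and~\ref{thm:boot} apply to $\sqrt n\,\|n^{-1}\sum_iV_iV_i'-\Sigma\|_{\mathcal S_q}$ with
\[
\Delta_n\le2K^2\,r(\Sigma)\,n^{-\theta(q)}.
\]
No decay profile of the eigenvalues is required.

\section{Conclusion}

An entropy-free Berry--Esseen bound is a geometric property of the norm. Up to renorming, the rate $n^{-1/6}$ belongs to Hilbert space alone, and the best rate elsewhere is $n^{-1/8}$. Three questions remain open.
\begin{itemize}
\item \emph{Spaces with some rate.} Assumption~\ref{ass:norm} is sufficient for $\kappa_n(B)\to0$. Type 2 is necessary but not sufficient (Remark~\ref{rem:type2}). We do not have a characterization.
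\item \emph{Higher moments.} Our exponents are sharp under third moments, which is the setting of \eqref{eq:G}. The example behind Proposition~\ref{prop:lower}(c) has fourth moment of order $n^{1/3}$, so faster rates may hold under stronger moment conditions.
\item \emph{Coverage error.} We do not claim that the square root in \eqref{eq:boot2} is necessary. Nor do we know whether the bootstrap is minimax optimal for $2<q<8/3$.
\end{itemize}

\appendix

\section{Two toy examples}\label{app:toy}

\paragraph{The maximum norm.} In $\ell_\infty^d$ let $X$ have coordinates $\chi_0+\delta\chi_j$, $1\le j\le d$, where $\delta=(2\log d)^{-1/2}$. Fix $n$ and let $d\to\infty$. The terms $\delta\chi_j$ change $\|S_n\|$ by at most $\delta\sqrt n\to0$. So $\|S_n\|$ converges to the absolute value of a normalized sum of $n$ signs. On the other hand, $\|Z\|=\max_j|g_0+\delta g_j|\to|g_0|+1$ in $L_2$. Hence $\varrho_n(X)\ge1/2$ if $n$ is large and $d$ is large enough given $n$. But $\|X\|\le2$ and $v^2\to1-2/\pi$, so the right side of \eqref{eq:G} with $M=2$ is $O(n^{-1/6})$.

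The covariances of $Z$ and of $g_0(1,\dots,1)$ differ entrywise by at most $\delta^2$. So the example also contradicts the dimension-free Gaussian comparison inequality of \citet{giessing23a}. Both proofs there use Lemma B.2 of that paper, which omits the singular part of the second derivative of $\|\cdot\|_\infty$.

\paragraph{A cylinder in Hilbert space.} Equip $\R\times\ell_2$ with the equivalent norm $\|(t,x)\|=|t|\vee\|x\|_2$, and take the vector $X$ of \eqref{eq:exc} below with $q=2$. As $m\to\infty$, the limit law of $\|Z\|$ is that of $|g|\vee(1+n^{-1/3})^{1/2}$. The limit law of $\|S_n\|$ has an atom at $1$ of mass at least $\PP\{|g|\le1\}/4$. Thus $\kappa_n\ge c$ for this norm and all $n\ge2$.

The first limit law has an atom and a variance of order one. So the strong variance alone does not control the concentration function, contrary to \citet[Theorem 2]{giessing23b}. In $\ell_q$ the corresponding limit is $(|g|^q+r^q)^{1/q}$ with $1\le r\le\sqrt2$. It gives mass of order $\lambda^{1/q}$ to $[r,r+\lambda]$ for $\lambda\le1$, so the exponent in Lemma~\ref{lem:conc} is sharp.

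\section{Auxiliary results}\label{app:aux}

\subsection{Classical results}

\begin{itemize}
\item[(F1)] If $Z$ is centered Gaussian and $D$ is a symmetric convex set, then $\PP\{Z+y\in D\}\le\PP\{Z\in D\}$ for every $y$ \citep{anderson55}. If $\phi$ is convex, then $t\mapsto\PP\{\phi(Z)\le t\}$ is log-concave \citep{prekopa73}.

\item[(F2)] All moments of the norm of a Gaussian vector, or of a Rademacher sum, are equivalent, with constants depending only on their orders \citep[Chapters 3 and 4]{lt91}.

\item[(F3)] If $(d_k)$ are martingale differences for a filtration $(\mathcal G_k)$, then
\[
\E\max_k\Big|\sum_{i\le k}d_i\Big|\le C\,\E\Big(\sum_k\E\big[|d_k|^{3/2}\mid\mathcal G_{k-1}\big]\Big)^{2/3}.
\]
Indeed, Davis's inequality bounds the left side by $C\E(\sum d_k^2)^{1/2}\le C\E(\sum|d_k|^{3/2})^{2/3}$. The concave function inequality then replaces each summand by its conditional expectation. For both see \citet{burkholder73}.

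\item[(F4)] The definitions of type and cotype are unchanged, apart from the constant, if signs are replaced by standard normal variables. A space with type 2 and cotype 2 is isomorphic to a Hilbert space \citep{kwapien72}. If $B$ is infinite-dimensional and $q_B=\inf\{q:B\text{ has cotype }q\}\in[2,\infty]$, then $\ell_{q_B}$ is finitely representable in $B$ \citep{mp76}. So is $\ell_2$, by Dvoretzky's theorem. See \citet[Chapter 9]{lt91}.

\item[(F5)] For $2\le q<\infty$, the inequality $\|x+y\|^q+\|x-y\|^q\ge2\|x\|^q+2\|y\|^q$ holds in $L_q$ (Clarkson) and in $\mathcal S_q$ \citep{mccarthy67}. If $k\ge1$ is an integer and $k<q\le k+1$, then for each $x\in\mathcal S_q$ there is a continuous real polynomial $\Pi_x$ of degree at most $k$ with $\|x+y\|^q-\Pi_x(y)=O(\|y\|^q)$ as $y\to0$ \citep[Theorem 15 of the arXiv version]{ps14}.
\end{itemize}

\subsection{Smoothness and concentration functions}

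\begin{lemma}\label{lem:phi}
Under Assumption~\ref{ass:norm}, $\phi_q$ is even, convex, $1$-Lipschitz and $(p,C)$-smooth. Moreover, $\E\|S_n\|\le C\beta$ and $\E\|Z\|^3\le C\beta^3$.
\end{lemma}

\begin{lemma}\label{lem:conc}
Suppose that Assumption~\ref{ass:norm} holds and $\beta=1$.
\begin{itemize}
\item[(i)] Each of $\|Z\|^q$, $\phi_q(Z)$ and $\|Z\|$ lies in any given interval of length $\lambda$ with probability at most $C\lambda^{1/q}/\sigma$.
\item[(ii)] The function $F(t)=\PP\{\phi_q(Z)\le t\}$ is locally Lipschitz on $(1,\infty)$, and $F(1)=0$. There is a nondecreasing, left-continuous and unbounded function $\eta:(1,\infty)\to(0,\infty)$ such that $F'=F/\eta$ almost everywhere and
\begin{equation}\label{eq:eta}
F(t-u)\le F(t)\,e^{-u/\eta(t)}\qquad\text{for }t>1,\ u\ge0.
\end{equation}
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:examples}
For $2<q<\infty$, the spaces $\ell_q$, $L_q$ and $\mathcal S_q$ satisfy Assumption~\ref{ass:norm} with $p=q\wedge3$ and $L$ depending only on $q$.
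\end{lemma}

\subsection{Test functions}

Let $w(u)=(1+u^2)^{-3/4}$. Fix a smooth function $h:\R\to[0,1]$ with $h=1$ on $(-\infty,-1]$ and $h=0$ on $[1,\infty)$.

\begin{lemma}\label{lem:test}
Let $\mathcal L$ be an $L_3$ space, and give $\R\times\mathcal L$ the norm $|t|+\|f\|$. Let $\psi\in\{h,w\}$ and $\Gamma(t,f)=\psi(t/\|f\|)$. Fix $(t,f)$ with $f\ne0$ and put $u=t/\|f\|$. There are a linear form $D_1$ and a symmetric bilinear form $D_2$ with $\|D_k\|\le Cw(u)\|f\|^{-k}$ such that the following holds. For every $z=(z_0,z')$ with $f+z'\ne0$, and with $\rho=\|z\|/\|f\|$,
\begin{align}
|\Gamma((t,f)+z)-\Gamma(t,f)-D_1(z)-D_2(z,z)|&\le Cw(u)\rho^3\qquad\text{if }\rho\le1/2,\label{eq:test1}\\
|\Gamma((t,f)+z)-\Gamma(t,f)|&\le Cw(u)(1+\rho)^{3/2}.\label{eq:test2}
\end{align}
\end{lemma}

\section{Proofs of the results in Section~\ref{sec:basic}}

\subsection{Proof of Proposition~\ref{prop:lindeberg}}

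Let $A\ge1$ be a constant to be chosen, and put $\eps=A\eps_n$ and $\tau=1/(A^2n)$. Until $A$ is chosen, no constant depends on it.

\paragraph{Step 1: The test functions.} Let $\nu$ be the law of $X/\|X\|$ under the probability measure $\|X\|^3d\PP$. It lives on the unit sphere, and
\begin{equation}\label{eq:Nnu}
N(x)^3=\int|\ell_x(e)|^3\,\nu(de).
\end{equation}
In the $L_3$ space $\mathcal L=\R\oplus_3L_3(\nu)$ define
\[
\Lambda(x)=\big(\eps^2,\ e\mapsto\phi(x+\eps e)-\phi(x)\big),\qquad\lambda(x)=\|\Lambda(x)\|\ge\eps^2.
\]
Since $|\phi(x+\eps e)-\phi(x)-\eps\ell_x(e)|\le2L\eps^2$, we have
\begin{equation}\label{eq:lambda}
C^{-1}\lambda(x)\le\eps^2+\eps N(x)\le C\lambda(x).
\end{equation}
Put $\Psi(x)=(\phi(x)-s,\Lambda(x))\in\R\times\mathcal L$ and
\[
H(x)=h\Big(\frac{\phi(x)-s}{\lambda(x)}\Big),\qquad W(x)=w\Big(\frac{\phi(x)-s}{\lambda(x)}\Big).
\]
Because $w\ge1/2$ on $[-1,1]$,
\begin{equation}\label{eq:HW}
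|H-\mathbf 1\{\phi\le s\}|\le2W.
\end{equation}

\paragraph{Step 2: A weighted Taylor expansion.} Let $\|e\|=1$ and $\|y\|=\eps$. Expand $\phi(x+\eps e+y)-\phi(x+\eps e)$ to first order, once at $x+\eps e$ and once at $x$. This gives $|\ell_{x+\eps e}(y)-\ell_x(y)|\le C\eps^2$. By linearity, $|\ell_{x+\eps e}(y)-\ell_x(y)|\le C\eps\|y\|$ for all $y$. Define
\[
a=a(x,y):=\frac{|\ell_x(y)|}{\lambda(x)}+\frac{\|y\|}\eps.
\]
Apply Definition~\ref{def:smooth} at $x$ and at the points $x+\eps e$. It yields $\Psi(x+y)-\Psi(x)=z_1+z_2+z_3$, where $z_1$ is linear in $y$, $z_2$ is quadratic in $y$, and
\[
\frac{\|z_1\|}{\lambda(x)}\le Ca,\qquad\frac{\|z_2\|+\|z_3\|}{\lambda(x)}\le C\frac{\|y\|^2}{\eps^2}\le Ca^2,\qquad\frac{\|z_3\|}{\lambda(x)}\le C\frac{\|y\|^p}{\eps^2}.
\]
Let $G\in\{H,W\}$, and let $D_1,D_2$ be the forms given by Lemma~\ref{lem:test} at $\Psi(x)$. Put
\[
T_1(x,y)=D_1(z_1),\qquad T_2(x,y)=D_1(z_2)+D_2(z_1,z_1).
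\]
These are linear and quadratic in $y$, respectively, and $|T_k(x,y)|\le CW(x)a^k$. We claim that for all $x$ and $y$,
\begin{equation}\label{eq:taylor}
|G(x+y)-G(x)-T_1(x,y)-T_2(x,y)|\le CW(x)\big(a^3+\|y\|^p/\eps^2\big).
\end{equation}
Here $\rho=\|z_1+z_2+z_3\|/\lambda(x)\le C(a+a^2)$. If $a$ is below a small constant, then $\rho\le Ca\le1/2$ and we use \eqref{eq:test1}. The terms omitted from $T_1+T_2$ are $D_1(z_3)$ and $D_2(2z_1+z_2+z_3,\,z_2+z_3)$, and both are bounded by the right side of \eqref{eq:taylor}. If $a$ exceeds that constant, then by \eqref{eq:test2} the left side is at most
\[
CW(x)\big((1+a+a^2)^{3/2}+a+a^2\big)\le CW(x)a^3.
\]
This proves \eqref{eq:taylor}. It also shows that $T_1$ and $T_2$ are limits of difference quotients of $G$, hence measurable.

Let $Y$ be any of $X/\sqrt n$, $\xi_1X/\sqrt n$ and $Z/\sqrt n$. These vectors are centered and have the same covariance. Each satisfies $\E\|Y\|^3\le Cn^{-3/2}$ and $\E|\ell_x(Y)|^3\le Cn^{-3/2}N(x)^3$. By \eqref{eq:lambda} and the definition of $\eps_n$, for every $x$,
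\begin{equation}\label{eq:moments}
\E a(x,Y)^3+\frac{\E\|Y\|^p}{\eps^2}\le C\big(n^{-3/2}\eps^{-3}+n^{-p/2}\eps^{-2}\big)\le C\tau.
\end{equation}
In particular, $\E W(x+Y)\ge(1-C\tau^{2/3})W(x)$. So for $A$ large enough,
\begin{equation}\label{eq:Wlower}
W(x)\le2\,\E W(x+Y).
\end{equation}

\paragraph{Step 3: Swapping the summands.} We treat both claims together. For $S_n$, let $Y_k=X_k/\sqrt n$ and let all $\mathcal G_k$ be trivial. For $S_n^*$, let $Y_k=\xi_kX_k/\sqrt n$ and let $\mathcal G_k$ be generated by $X_1,\dots,X_k$. Let $Y_1',\dots,Y_n'$ be independent copies of $Z/\sqrt n$, independent of everything else. Put
\[
U_k=\sum_{i<k}Y_i+\sum_{i>k}Y_i',\qquad M_k^G=\E\Big[G\Big(\sum_{i\le k}Y_i+\sum_{i>k}Y_i'\Big)\Bigm|\mathcal G_k\Big],\qquad w_k=\E[W(U_k)\mid\mathcal G_{k-1}].
\]
Then $M_0^G=\E G(Z)$, and $w_k\le2M_{k-1}^W$ by \eqref{eq:Wlower}. Since $X_k$ is independent of $(U_k,Y_k',\mathcal G_{k-1})$, we may condition on $\mathcal G_k$ instead of $\mathcal G_{k-1}$ in the definitions of $w_k$ and $M_{k-1}^G$. Hence
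\[
M_k^G-M_{k-1}^G=\E[G(U_k+Y_k)-G(U_k+Y_k')\mid\mathcal G_k].
\]
Expand both terms at $U_k$ by \eqref{eq:taylor}. In both cases $Y_k$ and $Y_k'$ are centered given $(U_k,\mathcal G_k)$, so the linear terms vanish. We obtain $M_k^G-M_{k-1}^G=d_k+r_k$, where
\[
d_k=\E[T_2(U_k,Y_k)-T_2(U_k,Y_k')\mid\mathcal G_k],\qquad\E\big[|r_k|\mid\mathcal G_{k-1}\big]\le C\tau w_k,
\]
by \eqref{eq:moments}. Because the covariances agree, $\E[d_k\mid\mathcal G_{k-1}]=0$. The bound $|T_2|\le CWa^2$ and H\"older's inequality give
\[
|d_k|^{3/2}\le Cw_k^{1/2}\,\E\big[W(U_k)\big(a(U_k,Y_k)^3+a(U_k,Y_k')^3\big)\mid\mathcal G_k\big].
\]
By \eqref{eq:moments} again, $\E[|d_k|^{3/2}\mid\mathcal G_{k-1}]\le C\tau w_k^{3/2}$. Since $n\tau=A^{-2}$, (F3) yields
\begin{equation}\label{eq:closing}
\E\max_k|M_k^G-M_0^G|\le CA^{-4/3}\,\E\max_kw_k\le2CA^{-4/3}\,\E\max_kM_k^W.
\end{equation}

Now fix $A$ so large that \eqref{eq:Wlower} holds and $2CA^{-4/3}\le1/2$. Take $G=W$ in \eqref{eq:closing}. All terms are finite because $W\le1$, so $\E\max_kM_k^W\le2\E W(Z)$. Taking $G=H$ then gives $\E|M_n^H-\E H(Z)|\le\E W(Z)$. By \eqref{eq:HW}, each of the two errors in the proposition is at most
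\[
\E|M_n^H-\E H(Z)|+2\E M_n^W+2\E W(Z)\le7\,\E W(Z).
\]
Finally, $\E W(Z)\le C\omega_n(s)$ by \eqref{eq:lambda}. \qed

\subsection{Proof of Proposition~\ref{prop:strip}}

By Lemma~\ref{lem:conc}(i), $\PP\{|\phi(Z)-s|\le2\eps^2\}\le C\eps^{2/q}/\sigma$. It therefore suffices to prove that, for all $\eps>0$ and $s\in\R$,
\begin{equation}\label{eq:goal}
\PP(\mathcal A)\le C\eps^{2/q}/\sigma,\qquad\text{where}\quad\mathcal A=\{|\phi(Z)-s|\le\eps N(Z)\}.
\end{equation}
We use the representation \eqref{eq:Nnu} of $N$.

\paragraph{The case $q>2$.} Let $F$ and $\eta$ be as in Lemma~\ref{lem:conc}. Taking $u=\eta(t)$ in \eqref{eq:eta} gives
\[
(1-e^{-1})F(t)\le F(t)-F(t-\eta(t))\le C\eta(t)^{1/q}/\sigma.
\]
The bounded intervals $I_j=\{t>1:2^{j-1}<\eta(t)\le2^j\}$, $j\in\mathbb Z$, partition $(1,\infty)$. If $I_j$ is nonempty, let $t_j=\sup I_j$. By left-continuity, $\eta(t_j)\le2^j$. Hence
\begin{equation}\label{eq:Ij}
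\PP\{\phi(Z)\in I_j\}\le F(t_j)\le C\,2^{j/q}/\sigma,\qquad F'\le C\,2^{j/q-j}/\sigma\quad\text{a.e.\ on }I_j.
\end{equation}

Next we show that $N(Z)$ is of order $2^{j/2}$ on the event $\{\phi(Z)\le t_j\}$. By Lemma~\ref{lem:phi} there is a constant $C_1$ with $\phi(x+y)\le\phi(x)+\ell_x(y)+C_1\|y\|^2$ for all $x,y$. Let $\|e\|=1$ and $u>0$. If $\phi(x)\le t_j$ and $\ell_x(e)\ge u$, then
\[
\phi\Big(x-\frac u{2C_1}e\Big)\le t_j-\frac{u^2}{4C_1}.
\]
The sublevel sets of $\phi$ are symmetric and convex. Apply Anderson's inequality, for $e$ and for $-e$, and then \eqref{eq:eta}. This gives
\[
\PP\{\phi(Z)\le t_j,\ |\ell_Z(e)|\ge u\}\le2F\Big(t_j-\frac{u^2}{4C_1}\Big)\le2F(t_j)\exp\Big(-\frac{u^2}{4C_12^j}\Big).
\]
Since $q>2$, we can fix $m\ge3$, depending only on $q$, with $m/(m+1)>2/q$. By Jensen's inequality, $N(x)^m\le\int|\ell_x(e)|^m\nu(de)$. Integrating the tail bound gives
\begin{equation}\label{eq:Nmoment}
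\E\big[N(Z)^m\mathbf 1\{\phi(Z)\le t_j\}\big]\le C\,2^{jm/2}F(t_j).
\end{equation}

Put $\gamma_j=\eps2^{-j/2}$ and let $k>0$. On $\mathcal A$, either $N(Z)>k2^{j/2}$ or $|\phi(Z)-s|\le\eps k2^{j/2}$. By \eqref{eq:Ij}, \eqref{eq:Nmoment} and Markov's inequality,
\[
\PP\big(\mathcal A\cap\{\phi(Z)\in I_j\}\big)\le\frac{C\,2^{j/q}}\sigma\min\{1,\ k^{-m}+k\gamma_j\}.
\]
Choose $k=\gamma_j^{-1/(m+1)}$ and note that $2^{j/q}=\eps^{2/q}\gamma_j^{-2/q}$. Summing over $j$,
\[
\PP(\mathcal A)\le\frac{C\eps^{2/q}}\sigma\sum_{j\in\mathbb Z}\gamma_j^{-2/q}\min\big\{1,\gamma_j^{m/(m+1)}\big\}.
\]
The terms are at most one and decay geometrically on both sides of $\gamma_j=1$. So the sum is at most $C$, which proves \eqref{eq:goal}.

\paragraph{The Hilbert space case.} Here $\ell_x=2\langle x,\cdot\rangle$, so $N$ is a seminorm with $N(x)\le2\|x\|$. Write $Z=(z_1,z_2,Z'')$ in an eigenbasis of the covariance, with eigenvalues $\sigma^2=\sigma_1^2\ge\sigma_2^2\ge\cdots$. Then $N(Z)\le4(|z_1|\vee|z_2|)+N(Z'')$. Hence $\mathcal A$ is contained in the union of
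\begin{align*}
\mathcal A_1&=\big\{|\|Z\|^2-s|\le8\eps|z_1|\big\},\\
\mathcal A_2&=\big\{|\|Z\|^2-s|\le8\eps|z_2|,\ |z_2|\ge|z_1|\big\},\\
\mathcal A_3&=\big\{|\|Z\|^2-s|\le2\eps N(Z'')\big\}.
\end{align*}
If $\sigma_2=0$, only $\mathcal A_1$ is needed.

For $b\in\R$ and $\delta>0$, the set $\{t:|t^2-b|\le\delta|t|\}$ has Lebesgue measure at most $4\delta$. Indeed, for $b\le0$ it lies in $[-\delta,\delta]$, and for $b>0$ the map $t\mapsto t-b/t$ has derivative at least one on each half-line. Conditioning on $(z_2,Z'')$, we get $\PP(\mathcal A_1)\le C\eps/\sigma$.

For $\mathcal A_2$ we condition on $(z_1,Z'')$. On $\{|t|\ge|z_1|\}$ the density of $z_2$ is at most $\sigma_2^{-1}e^{-z_1^2/(2\sigma_2^2)}$. So
\[
\PP(\mathcal A_2)\le\frac{C\eps}{\sigma_2}\,\E e^{-z_1^2/(2\sigma_2^2)}=\frac{C\eps}{(\sigma^2+\sigma_2^2)^{1/2}}\le\frac{C\eps}\sigma.
\]

Given $Z''$, the event $\mathcal A_3$ confines $(z_1,z_2)$ to an annulus or disc of area at most $4\pi\eps N(Z'')$. The density of $(z_1,z_2)$ is at most $(2\pi\sigma\sigma_2)^{-1}$. Since $\Var\langle Z'',e\rangle\le\sigma_2^2$ for unit vectors $e$, \eqref{eq:Nnu} gives $\E N(Z'')\le C\sigma_2$. Thus $\PP(\mathcal A_3)\le C\eps/\sigma$, and \eqref{eq:goal} follows. \qed

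\subsection{Proof of Proposition~\ref{prop:lower}}

Fix a unit vector $e\in B$. Given nonzero $x_1,\dots,x_m\in B$, put $T^2=\sum_j\|x_j\|^2$. Let $Y$ take each of the values $\pm Tx_j/\|x_j\|$ with probability $\|x_j\|^2/(2T^2)$. Then $Y$ is symmetric, $\|Y\|=T$, and $Z_Y=\sum_jg_jx_j$ has the covariance of $Y$. Let $S_n^Y$ be the normalized sum of $n$ independent copies of $Y$.

\paragraph{Proof of (a).} By (F4) we can choose the $x_j$ so that $\E\|Z_Y\|^2=1$ and $T$ is arbitrarily small. Let $X=Y+4ge$. Then $S_n$ and $Z$ have the laws of $S_n^Y+4ge$ and $Z_Y+4ge$. For small $T$ the vector $X$ is $n$-regular, and $v\ge4(1-2/\pi)^{1/2}-1>1$.

Let $T\to0$ with $n$ fixed. Since $\|S_n^Y\|\le T\sqrt n$, we have $\PP\{\|S_n\|\le1/2\}\to\PP\{|g|\le1/8\}$. Since $\Var(\|Z_Y\|)\le T^2$, we have $\|Z_Y\|\to1$ in probability. By Anderson's inequality,
\[
\PP\{\|Z\|\le1/2\}\le\PP\{\|Z_Y\|\le1/2\}\to0.
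\]
Hence $\kappa_n^\circ(B)\ge\PP\{|g|\le1/8\}$.

\paragraph{Proof of (b).} Now we can choose the $x_j$ so that $T=1$ and $\E\|Z_Y\|^2$ is arbitrarily small. Put $t=n^{1/q-1/2}/(2K)\le1$. By symmetry, $S_n^Y$ has the law of $n^{-1/2}\sum_i\chi_iY_i$. Given the $Y_i$, the cotype inequality shows that the norm of this sum has second moment at least $4t^2$. By (F2) and the Paley--Zygmund inequality, $\PP\{\|S_n^Y\|\ge t\}\ge c_0$ for an absolute constant $c_0\in(0,1)$.

Let $b=c_0t/8$ and $X=Y+bge$. For all $x,y$, one of $\|x+y\|$ and $\|x-y\|$ is at least $\|x\|$. Therefore $\PP\{\|S_n\|\ge t\}\ge c_0/2$. As $\E\|Z_Y\|^2\to0$, we have $\|Z\|\to b|g|$ in $L_2$. So $X$ is eventually $n$-regular, $v\to b(1-2/\pi)^{1/2}$, and
\[
\PP\{\|Z\|>t/2\}\to\PP\{|g|>4/c_0\}\le c_0/4.
\]
Hence $\kappa_n^\circ(B)\ge b(1-2/\pi)^{1/2}c_0/4$.

\paragraph{Proof of (c).} For each $m$, identify a subspace of $B$ with $\R^{m+1}$ so that $\|x\|_q\le\|x\|\le(1+1/m)\|x\|_q$. Let $\zeta$ be an independent Bernoulli variable with mean $1/n$, and put
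\begin{equation}\label{eq:exc}
X=(g_0,RG),\qquad G=(m\,\E|g|^q)^{-1/q}(g_1,\dots,g_m),\qquad R=(1+n^{2/3}\zeta)^{1/2}.
\end{equation}
Let $r=(\E R^2)^{1/2}=(1+n^{-1/3})^{1/2}$, and let $J$ be an independent binomial variable with parameters $n$ and $1/n$. Conditioning on the copies of $R$ shows that
\[
S_n\overset d=\big(g_0,(1+n^{-1/3}J)^{1/2}G\big),\qquad\text{while}\qquad Z\overset d=(g_0,rG).
\]

Let $m\to\infty$ with $n$ fixed. Then $\|G\|_q\to1$ in every $L_k$, $k<\infty$. So $\|X\|$ converges to $(|g_0|^q+R^q)^{1/q}$, which lies between $1$ and $|g_0|+1+n^{1/3}\zeta$. Likewise $\|Z\|$ converges to $(|g_0|^q+r^q)^{1/q}$. Hence $X$ is $n$-regular for large $m$. The limit of $\|Z\|$ is at most $5/2$ when $|g_0|\le1$ and at least $3$ when $|g_0|\ge3$. So $v\ge c$ for large $m$.

The limit laws of $\|Z\|$ and $\|S_n\|$ are continuous, and only the event $J=0$ contributes mass below $r$. Thus
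\begin{equation}\label{eq:limits}
\PP\{\|Z\|\le r\}\to0,\qquad\PP\{\|S_n\|\le r\}\to(1-1/n)^n\pi_n,\qquad\pi_n:=\PP\{|g|^q\le r^q-1\}.
\end{equation}
Since $r^q-1\ge n^{-1/3}$, we have $\pi_n\ge cn^{-1/(3q)}$. Also $(1-1/n)^n\ge1/4$ for $n\ge2$. This proves (c). \qed

\section{Proofs of the results in Section~\ref{sec:main}}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
By scaling we may assume $\beta=1$. Let $\phi$ be as in \eqref{eq:phi}. A squared Hilbert norm is $(3,1)$-smooth, so by Lemma~\ref{lem:phi} the hypotheses of Proposition~\ref{prop:lindeberg} hold in both cases. For $u\ge0$ we have $(1+u)^{-3/2}\le C\sum_{k\ge0}2^{-3k/2}\mathbf 1\{u\le2^k\}$. Apply Proposition~\ref{prop:strip} with $\eps=2^k\eps_n$ to obtain
\begin{equation}\label{eq:omega}
\sup_s\omega_n(s)\le\frac C\sigma\sum_{k\ge0}2^{-3k/2}(2^k\eps_n)^{2/q}\le C\Delta_n.
\end{equation}
The series converges because $2/q\le1$. Since $\phi$ is a strictly increasing function of the norm, Proposition~\ref{prop:lindeberg} gives the claim.
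\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:char}}]
By \eqref{eq:hilbert} and $v\le\sigma$, (iii) implies (i) and (ii).

Suppose that (iii) fails, and fix any equivalent norm on $B$. We claim that
\begin{equation}\label{eq:gap}
\kappa_n^\circ(B)\ge c_Bn^{-1/8}\qquad\text{for all }n\ge2.
\end{equation}
If $B$ does not have type 2, use Proposition~\ref{prop:lower}(a). Otherwise, by (F4), $B$ does not have cotype 2. Also $q_B<\infty$, because $\ell_\infty$ is not finitely representable in a space of type 2. If $q_B<8/3$, then $B$ has cotype $8/3$, and Proposition~\ref{prop:lower}(b) gives \eqref{eq:gap}. If $q_B\ge8/3$, then (F4) and Proposition~\ref{prop:lower}(c) give $\kappa_n^\circ(B)\ge cn^{-1/(3q_B)}\ge cn^{-1/8}$. This proves \eqref{eq:gap}, so (ii) fails.

Suppose that \eqref{eq:G} held for this norm. Let $X$ be $n$-regular and $M=2n^{1/3}$. On $\{\|X\|>M\}$ we have $\|X\|^3\le8n^{-1/3}(\|X\|-n^{1/3})^4$. So the middle term of \eqref{eq:G} is $O(n^{-1/3})$. The other two terms are $O(n^{-1/6}/v)$. Since $v\le10$, we get $\kappa_n^\circ(B)=O(n^{-1/6})$, which contradicts \eqref{eq:gap}. So (i) fails.

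The last assertion follows from Dvoretzky's theorem and Proposition~\ref{prop:lower}(c) with $q=2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:Lq}}]
We always have $\kappa_n\le1$. For $2\le q<\infty$, the upper bound follows from Theorem~\ref{thm:upper}, Lemma~\ref{lem:examples} and $v\le\sigma$.

For the lower bound, note that $B$ with any equivalent norm has a subspace $B_0$ isomorphic to $\ell_q$. If $q<2$ or $q=\infty$, then $B_0$ does not have type 2, and Proposition~\ref{prop:lower}(a) applies. If $2\le q<\infty$, then $B_0$ has cotype $q$ and $q_{B_0}=q$. So part (c) applies by (F4), and part (b) applies when $q>2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:boot}}]
Assume $\beta=1$. Let $F_Z(s)=\PP\{\|Z\|\le s\}$ and $F^*(s)=\PP^*\{\|S_n^*\|\le s\}$. By Proposition~\ref{prop:lindeberg} and \eqref{eq:omega}, $\sup_s\E|F^*(s)-F_Z(s)|\le C\Delta_n$.

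We have $S_n^*-\widehat Z_n=(n^{-1/2}\sum_i\xi_i)\bar X_n$. Put $t=n^{-1/3}$ and $b=\PP^*\{\|S_n^*-\widehat Z_n\|>t\}$. By Markov's inequality and Lemma~\ref{lem:phi}, $\E b\le Cn^{-1/6}\le C\Delta_n$. Moreover,
\[
F^*(s-t)-b\le\widehat F_n(s)\le F^*(s+t)+b.
\]
By Lemma~\ref{lem:conc}(i), $F_Z(s+t)-F_Z(s-t)\le C\Delta_n$. Hence
\begin{equation}\label{eq:bootZ}
\sup_s\E|\widehat F_n(s)-F_Z(s)|\le C\Delta_n.
\end{equation}
Together with Theorem~\ref{thm:upper} this proves \eqref{eq:boot1}.

For \eqref{eq:boot2} we may assume $\Delta_n\le1$. Let $z(\gamma)$ be the $\gamma$-quantile of the continuous function $F_Z$. Apply \eqref{eq:bootZ} at the points $z(j/k)$, $1\le j<k$. By monotonicity, $\E\sup_s|\widehat F_n(s)-F_Z(s)|\le1/k+Ck\Delta_n$. Taking $k=\lceil\Delta_n^{-1/2}\rceil$ and using Theorem~\ref{thm:upper} bounds the first term.

Next let $u=\Delta_n^{1/2}$. If $\widehat c_n(\alpha)>z(\alpha+u)$, then $\widehat F_n(z(\alpha+u))<\alpha$. If $\widehat c_n(\alpha)<z(\alpha-u)$, then $\widehat F_n(z(\alpha-u))\ge\alpha$. By \eqref{eq:bootZ} and Markov's inequality, each of these events has probability at most $C\Delta_n/u$. By Theorem~\ref{thm:upper}, the coverage probability differs from $\alpha$ by at most $u+C\Delta_n+C\Delta_n/u$. If $\alpha+u$ or $\alpha-u$ lies outside $(0,1)$, the corresponding one-sided bound is trivial. This proves \eqref{eq:boot2}.

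For \eqref{eq:minimax}, let $P_1$ be the law of the vector \eqref{eq:exc}, and let $P_0$ be the law of $(g_0,G)$. For large $m$ both have $v/\beta\ge c$. The two samples can be coupled to agree with probability $(1-1/n)^n\ge1/4$. Let $a_i$ be the value of $F_n(r)$ under $P_i$. As $m\to\infty$ we have $a_0\to\pi_n$, and by \eqref{eq:limits} the limit of $a_1$ is at most $\pi_n/e$. Therefore, for large $m$,
\[
\E_{P_0}|\widetilde F_n(r)-a_0|+\E_{P_1}|\widetilde F_n(r)-a_1|\ge\frac{|a_0-a_1|}4\ge\frac{\pi_n}8\ge cn^{-1/(3q)}.\qedhere
\]
\end{proof}

\section{Proofs of the results in Section~\ref{app:aux}}\label{app:proofsaux}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:phi}}]
The number $\phi_q(x)$ is the norm of $(1,x)$ in $\R\oplus_qB$. So $\phi_q$ is even, convex and $1$-Lipschitz. Applying Assumption~\ref{ass:norm}(ii) to $y$ and $-y$ shows that $a_x$ and $b_x$ are bounded by $2^q+L$ on the unit ball.

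Fix $x$ and put $R=\phi_q(x)\ge1\vee\|x\|$, $a=a_{x/R}$ and $b=b_{x/R}$. For $\|y\|\le1$ we have $\phi_q(x+y)=R(1+t)^{1/q}$, where
\[
t=\Big\|\frac{x+y}R\Big\|^q-\Big\|\frac xR\Big\|^q=\frac{a(y)}R+\frac{b(y)}{R^2}+O\Big(\frac{\|y\|^p}{R^p}\Big).
\]
If $\|y\|$ is below a small constant, then $|t|\le C\|y\|/R\le1/2$. Expanding $(1+t)^{1/q}$ to second order gives the bounds of Definition~\ref{def:smooth} with
\[
\ell_x=\frac aq,\qquad Q_x=\frac1R\Big(\frac bq+\frac{1-q}{2q^2}\,a^2\Big).
\]
If $\|y\|$ exceeds that constant, the Lipschitz property bounds the remainder by $C(\|y\|+\|y\|^2)\le C(\|y\|^2\wedge\|y\|^p)$.

Smoothness gives $\E\phi_q(x+Y)\le\phi_q(x)+C\E\|Y\|^2$ for centered $Y$. If $\beta=1$, iterating over the summands yields $\E\|S_n\|\le\E\phi_q(S_n)\le C$. By the finite-dimensional central limit theorem and Fatou's lemma, $\E\|Z\|\le C$. Now apply (F2) and rescale.
\end{proof}

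\begin{proof}[\textbf{Proof of Lemma~\ref{lem:conc}}]
Choose $f\in B^*$ with $\|f\|\le1$ and $\E f(Z)^2=\sigma^2$. Put $\gamma=f(Z)/\sigma$ and $b=\E[\gamma Z]$. Then $\gamma$ is standard normal, $Z'=Z-\gamma b$ is independent of $\gamma$, and $\|b\|\ge f(b)=\sigma$. Given $Z'$, the convex function $\Phi(t)=\|Z'+tb\|^q$ is monotone on each of two half-lines that cover $\R$. If $t_1$ and $t_2$ lie in the same half-line, then by Assumption~\ref{ass:norm}(i),
\[
|\Phi(t_2)-\Phi(t_1)|\ge\Phi(t_1)+\Phi(t_2)-2\Phi\Big(\frac{t_1+t_2}2\Big)\ge\frac1L\Big(\frac{\sigma|t_2-t_1|}2\Big)^q.
\]
So the preimage under $\Phi$ of an interval of length $\lambda$ has measure at most $4(L\lambda)^{1/q}/\sigma$. This proves (i) for $\|Z\|^q$. In particular, $F$ is continuous and $F(1)=0$.

On $(1,\infty)$ we have $0<F<1$, and $F(t)\to1$ as $t\to\infty$. By (F1), $\log F$ is concave. Its left derivative is therefore finite, positive, nonincreasing and left-continuous. Let $\eta$ be the reciprocal of this derivative. Then \eqref{eq:eta} is the tangent line inequality for $\log F$. Put $t_*=2\E\phi_q(Z)$. By Lemma~\ref{lem:phi}, $t_*\le C$, and by Markov's inequality, $F(t_*)\ge1/2$. So \eqref{eq:eta} gives $\eta(t)\ge(t-t_*)/\log2$ for $t>t_*$. This proves (ii).

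It also shows that $F'\le1$ almost everywhere on $[t_*+1,\infty)$. Split an interval of length $\lambda$ at $t_*+1$. The upper part contains $\phi_q(Z)$ with probability at most $\lambda\wedge1\le\lambda^{1/q}/\sigma$, because $\sigma\le1$. The lower part confines $\|Z\|^q=\phi_q(Z)^q-1$ to an interval of length $C\lambda$. This proves (i) for $\phi_q(Z)$. Finally, $\phi_q(Z)$ is an increasing $1$-Lipschitz function of $\|Z\|$, which gives (i) for $\|Z\|$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:examples}}]
Assumption~\ref{ass:norm}(i) is contained in (F5). For real $x$ and $y$, the remainder in the second order expansion of $|x+y|^q$ at $x$ is at most $C_q|y|^q$ if $q\le3$. It is at most $C_q(|x|+|y|)^{q-3}|y|^3$ if $q>3$. Integrating and using H\"older's inequality gives Assumption~\ref{ass:norm}(ii) for $\ell_q$ and $L_q$.

For $\mathcal S_q$ we must check that the expansion in (F5) is uniform in $x$. Let $\mathcal R(x,y)=\|x+y\|^q-\Pi_x(y)$. The polynomial $\Pi_x$ is unique, because its degree is less than $q$. Uniqueness implies
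\[
\mathcal R(tx,ty)=t^q\mathcal R(x,y)\quad(t>0),\qquad\mathcal R(x\oplus x',y\oplus0)=\mathcal R(x,y).
\]
Suppose that there are $x_j,y_j$ with $|\mathcal R(x_j,y_j)|>j\|y_j\|^q$ for every $j$. After rescaling, $\|x_j\|+\|y_j\|\le2^{-j}$. Consider the block diagonal operator $x=\bigoplus_jx_j$, and perturb its $j$th block by $y_j$. As $j\to\infty$ this contradicts (F5) at $x$. Hence $|\mathcal R(x,y)|\le C_q\|y\|^q$ for all $x$ and $y$.

For $\|x\|\le1$, the polynomial $\Pi_x$ is therefore bounded by $C_q$ on the unit ball. By equivalence of norms on the polynomials of degree at most $k$ on $[-1,1]$, so are its homogeneous parts. Moving the parts of degree at least three into the remainder gives Assumption~\ref{ass:norm}(ii).
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:test}}]
Let $\rho\le1/2$. For $0\le\vartheta\le1$ put
\[
m(\vartheta)=\frac{\|f+\vartheta z'\|^3}{\|f\|^3}\in\Big[\frac18,\frac{27}8\Big],\qquad u(\vartheta)=\Big(u+\frac{\vartheta z_0}{\|f\|}\Big)m(\vartheta)^{-1/3}.
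\]
Then $\Gamma((t,f)+\vartheta z)=\psi(u(\vartheta))$. The function $|\cdot|^3$ has a Lipschitz second derivative. By H\"older's inequality the same is true of $m$, and $|m^{(k)}|\le C\rho^k$ for $k=1,2,3$, almost everywhere when $k=3$. Consequently,
\[
|u^{(k)}(\vartheta)|\le C(1+|u|)\rho^k,\qquad C^{-1}\le\frac{1+|u(\vartheta)|}{1+|u|}\le C.
\]
Both choices of $\psi$ satisfy $|\psi^{(k)}(y)|\le Cw(y)(1+|y|)^{-k}$ for $k=1,2,3$. By the chain rule, the $k$th derivative of $\vartheta\mapsto\psi(u(\vartheta))$ is bounded by $Cw(u)\rho^k$. At $\vartheta=0$ the first derivative is a linear form $D_1(z)$. Half the second derivative is a quadratic form in $z$, and we let $D_2$ be its polarization. The bounds on $\|D_k\|$ follow by homogeneity, and \eqref{eq:test1} is Taylor's formula.

For general $\rho$, put $u'=(t+z_0)/\|f+z'\|$. Then $|u|\le\rho+(1+\rho)|u'|$, that is,
\[
1+|u|\le(1+\rho)(1+|u'|).
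\]
This gives $w(u')\le Cw(u)(1+\rho)^{3/2}$, which proves \eqref{eq:test2} for $\psi=w$. Now let $\psi=h$. If $|u|>1+2\rho$, then $u'$ has the sign of $u$ and $|u'|>1$, so $h(u')=h(u)$. Otherwise $|h(u')-h(u)|\le1\le Cw(u)(1+\rho)^{3/2}$.
\end{proof}

\end{document}
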